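# A short proof of controlled associativity in Dempster–Shafer theory of evidence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local computations with compositional models of belief functions depend on a rule for moving parentheses. Let $m_1,m_2,m_3$ be basic assignments on finite spaces with index sets $K_1,K_2,K_3$. Jiroušek proved that $(m_1\triangleright m_2)\triangleright m_3=m_1\triangleright(m_2\triangleright m_3)$ if $K_2\supseteq K_1\cap K_3$ and every focal element of $m_1^{\downarrow K_1\cap K_2}$ is focal for $m_2^{\downarrow K_1\cap K_2}$. His proof treats five cases.

This paper proves the same theorem directly from the definition of composition, by showing that both sides describe one three-step random choice of sets. Assuming only $K_2\supseteq K_1\cap K_3$, the argument also gives a necessary and sufficient condition for the equality.

*Keywords:* Belief function; Composition operator; Associativity; Random set; Local computation

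## 1. Introduction

In Dempster–Shafer theory of evidence [3,13], masses are carried by sets, so a model with many variables is manageable only if it is built from small pieces. The operator of composition $\triangleright$ serves this purpose. It was defined for probability measures in [4] and for basic assignments by Jiroušek, Vejnarová and Daniel [9].

The operator is not associative. To adapt the local computations of Lauritzen and Spiegelhalter [11] to it, Jiroušek established a restricted law called *controlled associativity* [6, Proposition 2]; a conference version of that paper is [5]. His proof evaluates both sides at a given set. It distinguishes five cases, according to the shape of the set and the vanishing of two marginals, and it relies on marginalisation properties of the operator.

Composition has also been studied axiomatically, by Jiroušek and Shenoy [7,8] and by Kohlas [10]. There it means combining two valuations and removing a marginal. With Dempster's rule as the combination, this produces a different operator from the one considered here, although the latter can be described with another combination [7]. To obtain Jiroušek's theorem by that route, one has to verify the axioms for this other combination and account for the clause of the definition that deals with a vanishing marginal.

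The goal of this paper is a short proof that needs no earlier result. Its ingredients are classical. A basic assignment is the distribution of a random set [3,12], and probabilistic composition is a marginal times a conditional [4], as are the conditional products of Dawid and Studený [2]. The step taken here is to absorb the exceptional clause of the definition into the conditional, and to sum over the sets being joined instead of evaluating at their join. The five cases then disappear.

The rest of this section fixes notation and rewrites the operator in this form. Section 2 proves the theorem. Section 3 keeps the assumption on the index sets and determines exactly how far the assumption on focal elements can be weakened.

### 1.1. Notation

Let $\mathbf X_i$, $i\in N$, be finitely many nonempty finite sets. For $K\subseteq N$ put $\mathbf X_K=\prod_{i\in K}\mathbf X_i$, so that $\mathbf X_\emptyset$ has one point. Projection of points and sets onto the coordinates in $K$ is written ${}^{\downarrow K}$. The *join* of $A\subseteq\mathbf X_K$ and $B\subseteq\mathbf X_L$ is

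$$A\bowtie B=\{x\in\mathbf X_{K\cup L}: x^{\downarrow K}\in A,\ x^{\downarrow L}\in B\}.$$

It is associative, since either bracketing of a triple join imposes the same three conditions on $x$.

Nonempty sets $A\subseteq\mathbf X_K$ and $B\subseteq\mathbf X_L$ are said to *agree*, written $A\sim B$, if $A^{\downarrow K\cap L}=B^{\downarrow K\cap L}$. As is familiar from relational databases [1], such sets can be recovered from their join:

$$A\sim B\quad\Longrightarrow\quad (A\bowtie B)^{\downarrow K}=A\ \text{ and }\ (A\bowtie B)^{\downarrow L}=B. \tag{1}$$

Indeed, each point of $A$ coincides on $K\cap L$ with some point of $B$, and the two together form a point of $A\bowtie B$. The same holds with $A$ and $B$ exchanged.

### 1.2. Basic assignments

A *basic assignment* $m$ on $\mathbf X_L$ is a probability distribution on the nonempty subsets of $\mathbf X_L$, with $m(\emptyset)=0$. Sets of positive mass are its *focal elements*. Its *marginal* for $S\subseteq L$ is

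$$m^{\downarrow S}(E)=\sum_{B:\,B^{\downarrow S}=E}m(B).$$

We write $\delta_B$ for the basic assignment whose only focal element is $B$. All sums run over nonempty sets, and terms with coefficient zero are omitted.

### 1.3. Operator of composition

**Definition 1** (Operator of composition [9])**.** Let $m_1$ and $m_2$ be basic assignments on $\mathbf X_K$ and $\mathbf X_L$, and put $S=K\cap L$. For nonempty $D\subseteq\mathbf X_{K\cup L}$, the value $(m_1\triangleright m_2)(D)$ is

- **[a]** $m_1(D^{\downarrow K})\,m_2(D^{\downarrow L})\big/m_2^{\downarrow S}(D^{\downarrow S})$, if $m_2^{\downarrow S}(D^{\downarrow S})>0$ and $D=D^{\downarrow K}\bowtie D^{\downarrow L}$;
- **[b]** $m_1(D^{\downarrow K})$, if $m_2^{\downarrow S}(D^{\downarrow S})=0$ and $D=D^{\downarrow K}\times\mathbf X_{L\setminus K}$;
- **[c]** $0$ otherwise.

The following notion merges these clauses. It is ordinary conditioning of a random set, and differs from Dempster's conditioning.

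**Definition 2** (Conditioning on agreement)**.** Let $m$ be a basic assignment on $\mathbf X_L$, let $A\subseteq\mathbf X_K$ be nonempty, and put $S=K\cap L$. The basic assignment $m(\cdot\mid A)$ on $\mathbf X_L$ is obtained by keeping the focal elements of $m$ that agree with $A$ and dividing their masses by their total, $m^{\downarrow S}(A^{\downarrow S})$. If there are no such focal elements, $m(\cdot\mid A)$ gives mass $1$ to $A^{\downarrow S}\times\mathbf X_{L\setminus S}$.

In either event, every focal element of $m(\cdot\mid A)$ agrees with $A$, and $m(\cdot\mid A)$ depends on $K$ and $A$ only through $S$ and $A^{\downarrow S}$.

**Proposition 1** (Two-step form)**.** *For any basic assignments $m_1$ on $\mathbf X_K$ and $m_2$ on $\mathbf X_L$,*

$$m_1\triangleright m_2=\sum_{A,B}m_1(A)\,m_2(B\mid A)\,\delta_{A\bowtie B}. \tag{2}$$

**Proof.** Every term has $A\sim B$. By (1), the only pair that can contribute to a set $D$ is therefore $(D^{\downarrow K},D^{\downarrow L})$. So the value of the sum at $D$ is

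$$m_1(D^{\downarrow K})\,m_2(D^{\downarrow L}\mid D^{\downarrow K})$$

if $D=D^{\downarrow K}\bowtie D^{\downarrow L}$, and $0$ otherwise. Put $S=K\cap L$. When $m_2^{\downarrow S}(D^{\downarrow S})>0$, this is what [a] and [c] prescribe. When $m_2^{\downarrow S}(D^{\downarrow S})=0$, the value is $m_1(D^{\downarrow K})$ if

$$D=D^{\downarrow K}\bowtie(D^{\downarrow S}\times\mathbf X_{L\setminus S})=D^{\downarrow K}\times\mathbf X_{L\setminus K},$$

and $0$ otherwise, as prescribed by [b] and [c]. $\square$

**Remark 1.** Formula (2) says: draw $A$ from $m_1$, draw $B$ from $m_2(\cdot\mid A)$, and return $A\bowtie B$. In particular, $m_1\triangleright m_2$ is a basic assignment, and it is linear in $m_1$.

## 2. Controlled associativity

With three assignments there are three draws: $A$, then $B$ given $A$, then $C$ given $B$. We show that both bracketings return the join of these three sets.

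**Proposition 2** (Controlled associativity [6])**.** *For $i=1,2,3$, let $m_i$ be a basic assignment on $\mathbf X_{K_i}$. Suppose that $K_2\supseteq K_1\cap K_3$ and that every focal element of $m_1^{\downarrow K_1\cap K_2}$ is focal for $m_2^{\downarrow K_1\cap K_2}$. Then*

$$(m_1\triangleright m_2)\triangleright m_3=m_1\triangleright(m_2\triangleright m_3). \tag{3}$$

**Proof.** Let $A,B,C$ denote nonempty subsets of $\mathbf X_{K_1},\mathbf X_{K_2},\mathbf X_{K_3}$, respectively. The inclusion $K_2\supseteq K_1\cap K_3$ gives

$$(K_1\cup K_2)\cap K_3=K_2\cap K_3,\qquad K_1\cap(K_2\cup K_3)=K_1\cap K_2.$$

By (1), the join of $B$ with a set that agrees with it still projects onto $B$. Hence

$$\text{if } A\sim B,\text{ then }\quad m_3(\cdot\mid A\bowtie B)=m_3(\cdot\mid B); \tag{4}$$

$$\text{if } B\sim C,\text{ then }\quad A\sim (B\bowtie C)\iff A\sim B. \tag{5}$$

Applying (2) twice and then (4), we obtain

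$$(m_1\triangleright m_2)\triangleright m_3=\sum_{A,B,C}m_1(A)\,m_2(B\mid A)\,m_3(C\mid B)\,\delta_{A\bowtie B\bowtie C}. \tag{6}$$

For the other bracketing, fix a focal element $A$ of $m_1$ and condition

$$m_2\triangleright m_3=\sum_{B,C}m_2(B)\,m_3(C\mid B)\,\delta_{B\bowtie C}$$

on $A$. By (5), the terms kept are those with $B\sim A$. Since each $m_3(\cdot\mid B)$ sums to $1$, their total mass is $m_2^{\downarrow K_1\cap K_2}(A^{\downarrow K_1\cap K_2})$, which is positive by assumption. Division by this number turns $m_2(B)$ into $m_2(B\mid A)$, so

$$(m_2\triangleright m_3)(\cdot\mid A)=\sum_{B,C}m_2(B\mid A)\,m_3(C\mid B)\,\delta_{B\bowtie C}.$$

Substituting this into formula (2) for $m_1\triangleright(m_2\triangleright m_3)$ gives the right-hand side of (6). $\square$

**Remark 2.** Nothing is assumed about the focal elements of $m_3$. The proof never asks whether a marginal of $m_3$ vanishes, because the same conditional $m_3(\cdot\mid B)$ appears on both sides. The assumption on focal elements is used once, to justify the division. In particular, (4) and (5) do not depend on it.

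## 3. Conflicting assignments

Call a focal element of $m_1$ *unmatched* if it agrees with no focal element of $m_2$. The assumption on focal elements in Proposition 2 says that there are no unmatched ones. An example in [6, Section 2] shows that it cannot simply be dropped. The next assertion, which is not needed for Proposition 2, gives the exact condition.

**Proposition 3** (Criterion for associativity)**.** *For $i=1,2,3$, let $m_i$ be a basic assignment on $\mathbf X_{K_i}$, and suppose that $K_2\supseteq K_1\cap K_3$. Then (3) holds if and only if, for each unmatched focal element $A$ of $m_1$, every focal element of $m_3$ that agrees with $A\times\mathbf X_{K_2\setminus K_1}$ equals $A^{\downarrow K_1\cap K_3}\times\mathbf X_{K_3\setminus K_1}$.*

**Proof.** By linearity in the first argument, the two sides of (3) are $\sum_A m_1(A)\lambda_A$ and $\sum_A m_1(A)\rho_A$, where

$$\lambda_A=(\delta_A\triangleright m_2)\triangleright m_3,\qquad \rho_A=\delta_A\triangleright(m_2\triangleright m_3).$$

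By (1) and (2), all focal elements of $\lambda_A$ and $\rho_A$ project onto $A$. Thus (3) holds if and only if $\lambda_A=\rho_A$ for every focal element $A$ of $m_1$. If $A$ agrees with some focal element of $m_2$, this equality is Proposition 2 applied to $\delta_A,m_2,m_3$.

Let $A$ be unmatched, and put

$$A'=A\times\mathbf X_{K_2\setminus K_1},\qquad C_0=A^{\downarrow K_1\cap K_3}\times\mathbf X_{K_3\setminus K_1}.$$

Then $A'\sim C_0$ and $A'\bowtie C_0=A\times\mathbf X_{(K_2\cup K_3)\setminus K_1}$. By (2) and (5), no focal element of $m_2\triangleright m_3$ agrees with $A$. Formula (2) therefore gives $\delta_A\triangleright m_2=\delta_{A'}$ and

$$\rho_A=\delta_{A'\bowtie C_0},\qquad \lambda_A=\sum_C m_3(C\mid A')\,\delta_{A'\bowtie C}.$$

By (1), distinct sets agreeing with $A'$ have distinct joins with it. So $\lambda_A=\rho_A$ if and only if $m_3(C_0\mid A')=1$.

If no focal element of $m_3$ agrees with $A'$, this holds automatically, because $C_0$ is the set that receives mass $1$ in Definition 2. Otherwise it holds exactly when $C_0$ is the only focal element of $m_3$ agreeing with $A'$. Together these give the stated condition. $\square$

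**Example:** As in [6, Section 2], take $K_1=K_2=\{1\}$, $K_3=\{1,2\}$ and $\mathbf X_i=\{a_i,\bar a_i\}$, with $m_1=\delta_{\{a_1\}}$ and $m_2=\delta_{\{\bar a_1\}}$. The set $\{a_1\}$ is unmatched. By Proposition 3, equality (3) holds exactly when neither $\{(a_1,a_2)\}$ nor $\{(a_1,\bar a_2)\}$ is focal for $m_3$.

The choice of $m_3$ in [6] makes all fifteen nonempty sets focal, so (3) fails for it. For the vacuous assignment $m_3=\delta_{\mathbf X_1\times\mathbf X_2}$, both sides equal $\delta_{\{a_1\}\times\mathbf X_2}$, although Proposition 2 does not apply.

## 4. Conclusions

Composition of basic assignments amounts to drawing one set, drawing a second that agrees with it, and joining the two. From this description, Jiroušek's theorem follows under its original assumptions by a single computation. The inclusion $K_2\supseteq K_1\cap K_3$ makes the third draw depend on the second set alone, and the assumption on focal elements allows the second draw to be conditioned on the first.

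Under the inclusion alone, Proposition 3 describes all triples for which the two bracketings coincide. Triples that violate the inclusion are not treated here.

## References

[1] C. Beeri, R. Fagin, D. Maier, M. Yannakakis, On the desirability of acyclic database schemes, J. ACM 30 (3) (1983) 479–513.

[2] A.P. Dawid, M. Studený, Conditional products: an alternative approach to conditional independence, in: Proceedings of the Seventh International Workshop on Artificial Intelligence and Statistics, PMLR R2, 1999, pp. 27–35.

[3] A.P. Dempster, Upper and lower probabilities induced by a multivalued mapping, Ann. Math. Stat. 38 (1967) 325–339.

[4] R. Jiroušek, Composition of probability measures on finite spaces, in: Proceedings of the 13th Conference on Uncertainty in Artificial Intelligence, Morgan Kaufmann, 1997, pp. 274–281.

[5] R. Jiroušek, A note on local computations in Dempster–Shafer theory of evidence, in: Proceedings of the 7th International Symposium on Imprecise Probability: Theories and Applications, Innsbruck, 2011.

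[6] R. Jiroušek, Local computations in Dempster–Shafer theory of evidence, Int. J. Approx. Reason. 53 (2012) 1155–1167.

[7] R. Jiroušek, P.P. Shenoy, Compositional models in valuation-based systems, in: Belief Functions: Theory and Applications, Springer, 2012.

[8] R. Jiroušek, P.P. Shenoy, Conditioning in decomposable compositional models in valuation-based systems, in: Proceedings of IPMU 2012, Springer, 2012.

[9] R. Jiroušek, J. Vejnarová, M. Daniel, Compositional models of belief functions, in: Proceedings of the 5th International Symposium on Imprecise Probability: Theories and Applications, Prague, 2007, pp. 243–252.

[10] J. Kohlas, Inverses, conditionals and compositional operators in separative valuation algebras, arXiv:1612.02587, 2016.

[11] S.L. Lauritzen, D.J. Spiegelhalter, Local computations with probabilities on graphical structures and their application to expert systems, J. Roy. Stat. Soc. Ser. B 50 (1988) 157–224.

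[12] H.T. Nguyen, On random sets and belief functions, J. Math. Anal. Appl. 65 (1978) 531–542.

[13] G. Shafer, A Mathematical Theory of Evidence, Princeton University Press, Princeton, NJ, 1976.
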